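\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\Argmin{\mathop{\mathrm{Argmin}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Teaching Dimension of Polynomial Kernel Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The teaching dimension of a model is the least number of constructed examples on which a given learner outputs that model. Liu and Zhu computed it for linear learners. They left open what happens under the kernel trick, and how the answer relates to the VC dimension. We answer both questions for support vector machines and logistic regression with a polynomial kernel of degree $k$ on $\R^d$, with or without a bias term. Let $V$ be the VC dimension. For every target whose leading form has no redundant factor, the formulas of Liu and Zhu hold unchanged as soon as their value exceeds a threshold of order $V/d$. For fixed $k\ge3$ the threshold is $(1+o(1))V/d$. Below the threshold, $(1+o(1))V/d$ examples always suffice and are almost always necessary. All examples in these teaching sets are labeled correctly by the target. The proof rests on an existence theorem for signed equal-weight cubature formulas whose nodes lie on prescribed level sets of a polynomial.
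\end{abstract}

\section{Introduction}
\label{sec:intro}

A teacher wants a known learning algorithm to output one particular model, and may write down any training set for this purpose. The size of the smallest set that works is the \emph{teaching dimension}~\cite{GK,SM}. Liu and Zhu~\cite{LZ} studied it for linear learners that minimize a regularized empirical risk. They showed, for instance, that a support vector machine (SVM) without bias and with regularization coefficient $\lambda$ needs exactly $\lceil\lambda\|w^*\|^2\rceil$ items to learn $w^*$. Their teaching set repeats a single input parallel to $w^*$.

With a kernel, such an input usually does not exist. Take the kernel $(x\cdot x')^2$ on $\R^2$ and the target $w^*(x)=x_1x_2$, whose squared norm is $1/2$. Feature vectors are matrices of rank one and the target has rank two, so one item is never enough. Still, the feature vectors of $(1,1)$ and $(1,-1)$ differ by $4w^*$. If $\lambda=4m$, then $m$ positive copies of the first point and $m$ negative copies of the second teach $w^*$. This uses $\lambda\|w^*\|^2$ items, the same number as in the linear case.

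The example relies on the spectral theorem and on symmetry. For a general target of degree $k\ge3$ we have neither. The feature space has dimension about $d^k/k!$, while the teacher can reach only a $d$-dimensional subset of it. Binary labels do not let the teacher choose the weight that an item receives. Moreover, if $\lambda\|w^*\|^2$ is an integer, an SVM teaching set of that size must put \emph{every} item exactly on the margin, and give all items the \emph{same} weight. One might therefore expect the linear formula to fail.

We show that it holds as soon as a count of degrees of freedom permits. Let $V$ be the VC dimension of the kernel classifiers, and let $L$ be the value of the linear formula, shown in the first row of Table~\ref{tab:main}. An item carries $d$ real numbers, so a typical target needs about $V/d$ items. We construct teaching sets of size $\max\{L,n_0\}$, where
\[
n_0\le 28\,V/d\quad\text{for all }d,k\ge2,\qquad
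n_0\le(1+o(1))\,V/d\quad\text{for fixed }k\ge3\text{ and }d\to\infty .
\]
The threshold $n_0$ does not depend on the target, the loss or the regularizer. For homogeneous kernels the result covers every classifier of degree $k$ that cannot be represented with a lower degree.

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c||c|c||c|c|}
\hline
& \multicolumn{2}{c||}{homogeneous} & \multicolumn{2}{c|}{inhomogeneous}\\ \cline{2-5}
& SVM & logistic & SVM & logistic\\ \hline
exact parameter, $L\ge n_0$
& $\lceil\lambda\|w^*\|_A^2\rceil$
& $\Big\lceil\frac{\lambda\|w^*\|_A^2}{\tau}\Big\rceil$
& $2\Big\lceil\frac{\lambda\|w^*\|_A^2}{2}\Big\rceil$
& $2\Big\lceil\frac{\lambda\|w^*\|_A^2}{2\tau}\Big\rceil^\dagger$\\ \hline
exact parameter, $L<n_0$ & \multicolumn{4}{c|}{$(1+o(1))\,V/d$}\\ \hline
decision boundary & \multicolumn{4}{c|}{$(1+o(1))\,V/d$}\\ \hline
\end{tabular}
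\end{center}
\caption{Teaching dimensions for targets with a minimal leading form (Definition~\ref{def:minimal}). For logistic regression $\tau\approx0.2785$. In the last two rows $k\ge3$ is fixed, the upper bound holds for every such target, and the lower bound holds for almost every one. ($\dagger$: or one less, as in~\cite{LZ}.)}
\label{tab:main}
\end{table}

\section{Polynomial Kernel Learners and Their Targets}
\label{sec:setting}

Throughout, $d,k\ge2$. Let $S^j=S^j(\R^d)$ be the space of symmetric tensors of order $j$ with the Frobenius inner product. We write $x^j$ for $x^{\otimes j}$ and use juxtaposition for the symmetrized product. We identify $p\in S^j$ with the form $p(x)=\ip{p}{x^j}$, so that $\ip{p}{x^{j-1}h}=\nabla p(x)\cdot h/j$.

There are two versions of the learner.
\begin{itemize}
\item \emph{Homogeneous:} $F=S^k$, $\phi(x)=x^k$, the bias is $b=0$, and $V=\binom{d+k-1}{k}$.
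\item \emph{Inhomogeneous:} $F=S^1\oplus\dots\oplus S^k$, $\phi(x)=(x,x^2,\dots,x^k)$, the bias $b\in\R$ is free, and $V=\binom{d+k}{k}$.
\end{itemize}
A parameter $w\in F$ is the polynomial $w(x)=\ip{w}{\phi(x)}$. In both versions $V$ is the dimension of the space of functions $w(x)+b$, and hence the VC dimension of their signs. Given a multiset $D$ of items $(x_i,y_i)\in\R^d\times\{\pm1\}$, the learner returns the set
\begin{equation}
\label{eq:learner}
\Argmin_{w,b}\ \sum_{i=1}^n\ell\big(y_i(w(x_i)+b)\big)+\frac\lambda2\|w\|_A^2 .
\end{equation}
Here $\lambda>0$, $A$ is any positive definite operator on $F$, and $\|w\|_A^2=\ip{w}{Aw}$. The loss is $\ell(\mu)=\max(1-\mu,0)$ for the SVM and $\ell(\mu)=\log(1+e^{-\mu})$ for logistic regression. The homogeneous learner with $A=I$ uses the kernel $(x\cdot x')^k$. The inhomogeneous learner with $A=\binom kj^{-1}I$ on $S^j$ is the usual machine with kernel $(1+x\cdot x')^k$ and an unregularized bias.

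We call $D$ a \emph{teaching set} for $(w^*,b^*)$ if this pair is the only solution of~\eqref{eq:learner}. The least size of a teaching set is $TD(w^*,b^*)$. Write $\mu_i=y_i(w^*(x_i)+b^*)$ for the margins. By convexity, the target solves~\eqref{eq:learner} if and only if there are weights $\alpha_i\in-\partial\ell(\mu_i)$ that satisfy the KKT conditions
\begin{equation}
\label{eq:kkt}
\lambda Aw^*=\sum_i\alpha_iy_i\phi(x_i),\qquad\text{and, in the inhomogeneous version,}\quad\sum_i\alpha_iy_i=0 .
\end{equation}
Since the regularizer is strictly convex, all solutions have the same $w$.

Put $\tau=\max\{\alpha\mu:\mu\in\R,\ \alpha\in-\partial\ell(\mu)\}$. Thus $\tau=1$ for the SVM, and $\tau=\max_\mu \mu/(1+e^\mu)$ for logistic regression. We will use the following fact:
\begin{equation}
\label{eq:load}
\text{for each $s\le\tau$ there are $\mu\in\R$ and $\alpha\in-\partial\ell(\mu)$ with $\alpha>0$ and $\alpha\mu=s$.}
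\end{equation}
For the SVM we take $(\mu,\alpha)=(1,s)$ if $s>0$, and $(s,1)$ otherwise. For logistic regression it follows from the intermediate value theorem.

The component $q\in S^k$ of $w^*$ is its \emph{leading form}. Our only assumption concerns $q$.

\begin{defn}
\label{def:minimal}
A nonzero form of degree $k$ is \emph{minimal} if it is a product of pairwise nonproportional irreducible real forms, each of which takes both signs.
\end{defn}

Let $X=\{v\in\R^d:q(v)=0,\ \nabla q(v)\ne0\}$. This is a smooth manifold, closed under multiplication by nonzero scalars.

\begin{lemma}
\label{lem:dense}
Let $q$ be minimal. Every complex polynomial that vanishes on $X$ is divisible by $q$. Every complex polynomial that vanishes on $X^m$ vanishes at all $m$-tuples of complex zeros of $q$.
\end{lemma}

\begin{proof}
We use the sign change criterion~\cite[Theorem 4.5.1]{BCR}: an irreducible real polynomial that takes both signs divides every real polynomial that vanishes on its real zero set. Suppose $g$ vanishes on $X$. We may assume $g$ is real. Each product $g\,\partial_lq$ vanishes on all real zeros of $q$, so it is divisible by each irreducible factor of $q$. As $q$ is square-free, no factor divides all the $\partial_lq$. Hence each factor divides $g$. The second assertion follows by treating one vector variable at a time.
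\end{proof}

In particular $X$ is nonempty and $q$ takes both signs. The lemma also shows that $q$ is minimal exactly when no form of lower degree has the same sign almost everywhere. Indeed, such a form would vanish on $X$; and conversely, a squared or semidefinite factor can be removed. For $d\ge3$ almost every form is irreducible. So almost every form that takes both signs is minimal, and for odd $k$ almost every form is.

\section{Main Results}
\label{sec:main}

Define
\[
L=\left\lceil\frac{\lambda\|w^*\|_A^2}{\tau}\right\rceil\quad\text{(homogeneous)},\qquad
L=2\left\lceil\frac{\lambda\|w^*\|_A^2}{2\tau}\right\rceil\quad\text{(inhomogeneous)}.
\]

\begin{theorem}
\label{thm:main}
For each version there is an even number $n_0=n_0(d,k)$ satisfying
\begin{equation}
\label{eq:n0}
n_0\le28\,\frac Vd,\qquad\text{and}\qquad n_0\le\big(1+O_k(d^{-1/5})\big)\frac Vd\quad\text{if }k\ge3,
\end{equation}
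such that the following holds for both losses and all $\lambda$ and $A$. Every target with a minimal leading form has
\[
L\le TD(w^*,b^*)\le\max\{L,n_0\},
\]
except that the lower bound is $L-1$ for inhomogeneous logistic regression. The upper bound is attained by items that the target classifies correctly. Almost every such target also has $TD(w^*,b^*)\ge V/(d+1)$, and hence, for $k\ge3$ and uniformly in $\lambda$,
\[
TD(w^*,b^*)=\big(1+O_k(d^{-1/5})\big)\max\left\{\frac Vd,\ \frac{\lambda\|w^*\|_A^2}{\tau}\right\}.
\]
\end{theorem}

Section~\ref{sec:LB} proves the lower bounds. Section~\ref{sec:level} reduces the upper bound to finding a certain configuration of points in $X$, which we call a null design. Sections~\ref{sec:order} and~\ref{sec:sharp} construct null designs of the two sizes in~\eqref{eq:n0}. Sections~\ref{sec:hom} and~\ref{sec:inh} turn them into teaching sets.

\subsection{Lower Bounds on the Teaching Dimension}
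\label{sec:LB}

The first bound compares the number of parameters in the training set with the number in the target.

\begin{theorem}
\label{thm:LB1}
There is a cone of measure zero in $F$, depending only on $A$, such that $TD(w^*,b^*)\ge V/(d+1)$ whenever $w^*$ lies outside it.
\end{theorem}

\begin{proof}
If $n$ items teach the target, then~\eqref{eq:kkt} gives $Aw^*=\sum_{i=1}^nc_i\phi(x_i)$ for some real $c_i$. In the homogeneous version these sums form a polynomial image of $\R^{n(d+1)}$, and $\dim F=V$. In the inhomogeneous version we also have $\sum_ic_i=0$, which removes one parameter, and $\dim F=V-1$. In both cases the sums form a cone, which has measure zero if $n(d+1)<V$.
\end{proof}

The second bound is that of Liu and Zhu~\cite[Theorems 2 and 3]{LZ}, read in feature space. We add a parity observation for the SVM.

\begin{theorem}
\label{thm:LB2}
Every target has $TD(w^*,b^*)\ge\lceil\lambda\|w^*\|_A^2/\tau\rceil$. For the inhomogeneous SVM, $TD(w^*,b^*)\ge2\lceil\lambda\|w^*\|_A^2/2\rceil$.
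\end{theorem}

\begin{proof}
Take the inner product of~\eqref{eq:kkt} with $w^*$. Since $b^*\sum_i\alpha_iy_i=0$ in both versions,
\begin{equation}
\label{eq:total}
\lambda\|w^*\|_A^2=\sum_{i=1}^n\alpha_i\mu_i\le n\tau .
\end{equation}
For the SVM we have $\alpha_i\mu_i\le\alpha_i\le1$. With a bias, the two classes carry equal total weight, and the smaller class has at most $\lfloor n/2\rfloor$ items. Hence $\lambda\|w^*\|_A^2\le2\lfloor n/2\rfloor$.
\end{proof}

\subsection{Placing Items on Prescribed Level Sets}
\label{sec:level}

Equality in~\eqref{eq:total} fixes the weight and the margin of every item. The teacher can then only slide items along level sets of $w^*$. Seen from far away, all these level sets look like the cone $X$, and the left side of~\eqref{eq:kkt} looks like zero. We first describe what is needed in this limit.

Fix a minimal $q$ and let $F_0=\{p\in F:\ip{p}{q}=0\}$. For $v\in X$ let
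\[
T_v=\{D\phi(v)h:\ \nabla q(v)\cdot h=0\}.
\]
We have $T_v\subseteq F_0$, because $\ip{q}{D\phi(v)h}=\nabla q(v)\cdot h$.

\begin{defn}
A \emph{null design} of size $2m$ for $q$ consists of points $v_1,\dots,v_{2m}\in X$ and signs $\eps_1,\dots,\eps_{2m}$, exactly $m$ of them positive, such that
\[
\sum_i\eps_i\phi(v_i)=0\qquad\text{and}\qquad\sum_iT_{v_i}=F_0 .
\]
Points may be repeated.
\end{defn}

We use the implicit function theorem in the following form. Suppose a smooth map $G(z,\eta)$ vanishes at $(z_0,0)$ and its differential in $z$ is onto there. Then for all small $\eta$ the map $G(\cdot,\eta)$ has a zero near $z_0$ at which its differential is still onto.

The next theorem says that, given a null design, one may prescribe the values of $w^*$ at the nodes together with the signed sum of their features. Only the obvious linear constraint remains.

\begin{theorem}
\label{thm:level}
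Suppose the leading form $q$ of $w\in F$ has a null design of size $2m$. Let $y_1,\dots,y_n$ be signs, with at least $m$ of each kind. Let $u_1,\dots,u_n\in\R$ and $\xi\in F$ satisfy $\ip{w}{\xi}=\sum_iy_iu_i$. Then there are $x_1,\dots,x_n\in\R^d$ with
\[
w(x_i)=u_i\quad\text{for all }i,\qquad\sum_iy_i\phi(x_i)=\xi .
\]
\end{theorem}

\begin{proof}
Since $q$ takes both signs, $w$ takes every real value. For each index beyond $m$ positive and $m$ negative ones, choose any $x_i$ with $w(x_i)=u_i$ and subtract $y_i\phi(x_i)$ from $\xi$. This preserves the hypothesis. So we may assume $n=2m$ and $y_i=\eps_i$.

Let $w_j$ and $\xi_j$ be the components of degree $j$. Put $w^\eta=\sum_j\eta^{k-j}w_j$ and $\xi^\eta=\sum_j\eta^j\xi_j$. At $\eta=0$ these equal $q$ and $0$. Let $\Pi$ be the orthogonal projection onto $F_0$, and consider
\[
G(z,\eta)=\Big(\big(w^\eta(z_i)-\eta^ku_i\big)_{i\le n},\ \ \Pi\Big(\sum_i\eps_i\phi(z_i)-\xi^\eta\Big)\Big)\in\R^n\times F_0 .
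\]
This map vanishes at $z_i=v_i$, $\eta=0$. There the differential in $z$ of its first block is onto $\R^n$, since $\nabla q(v_i)\ne0$. On the kernel of that differential, the differential of the second block has image $\sum_iT_{v_i}=F_0$. Hence $G(z,\eta)=0$ has a solution for some $\eta>0$.

Set $x_i=z_i/\eta$. Then $w(x_i)=\eta^{-k}w^\eta(z_i)=u_i$. The residual $r=\sum_i\eps_i\phi(z_i)-\xi^\eta$ is a multiple of $q$. But
\[
\ip{w^\eta}{r}=\eta^k\Big(\sum_i\eps_iu_i-\ip{w}{\xi}\Big)=0,\qquad\ip{w^\eta}{q}=\ip qq>0 .
\]
So $r=0$. Dividing its component of degree $j$ by $\eta^j$ gives $\sum_i\eps_i\phi(x_i)=\xi$.
\end{proof}

We define $n_0$ as the least even number such that every minimal $q$ has a null design of size at most $n_0$.

\subsection{Null Designs in Every Dimension and Degree}
\label{sec:order}

If the spaces $T_v$ of some points span $F_0$, we obtain a null design by using each point twice with opposite signs. We show that $O(V/d)$ points span, whatever the minimal form $q$ may be.

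The first lemma is the stationarity argument of {\AA}dlandsvik~\cite{Ad}, Nenashev~\cite{Ne}, and Blomenhofer and Casarotti~\cite{BC}. We include a proof of the version we need. ``Generic'' means in a nonempty Zariski open set.

\begin{lemma}
\label{lem:fill}
Let $W\subseteq S^a(\R^e)$ be a subspace of dimension $\omega\ge1$, and let $N=\dim S^a(\R^e)$. If $s\ge\lfloor N/\omega\rfloor+\omega$, then $g_1W+\dots+g_sW=S^a(\R^e)$ for generic $g_1,\dots,g_s\in GL_e(\R)$.
\end{lemma}

\begin{proof}
Let $K(g_1,\dots,g_j)=W\cap\sum_{i\le j}g_iW$, and let $\kappa_j$ be its generic dimension. The sequence $\kappa_j$ is nondecreasing and bounded by $\omega$. Adding a generic translate to $j$ generic translates raises the dimension of their sum by $\omega-\kappa_j$. Hence $\kappa_j>0$ for $j=\lfloor N/\omega\rfloor$. Therefore $\kappa_j=\kappa_{j+1}>0$ for some $j<\lfloor N/\omega\rfloor+\omega$.

For this $j$, comparing dimensions shows that generically
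\[
K(g_1,\dots,g_j)=K(g_1,\dots,g_{j+1})=K(g_2,\dots,g_{j+1}).
\]
Iterating, $K(g_1,\dots,g_j)=K(g_{j+1},\dots,g_{2j})$ for generic $2j$-tuples. So there is a fixed $u\ne0$ that lies in $\sum_ih_iW$ for all $h=(h_1,\dots,h_j)$ in a nonempty Zariski open set $O$. Fix $h\in O$. For generic $g$ we have $g^{-1}h\in O$, so $gu\in\sum_ih_iW$. By continuity this holds for every $g$. The vectors $gu$ span $S^a(\R^e)$, because this representation is irreducible.
\end{proof}

The cone $X$ need not have any symmetry, so we cannot apply the lemma to it. Instead we view its complexification as a $k$-sheeted cover of a linear space. Choose orthonormal coordinates $x=(t,z)\in\R\times Y$, with $Y=\R^{d-1}$, in which the coefficient of $t^k$ in $q$ is nonzero. Let $\pi:S^k\to S^k(Y)$ be induced by $(t,z)\mapsto z$. Put
\[
r_a=\left\lfloor\frac{\dim S^a(Y)}{d-1}\right\rfloor+d-1,\qquad
m_j=\sum_{a=0}^jr_a\le\frac{\dim S^j}{d-1}+(j+1)d .
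\]
The numbers $r_a$ are nondecreasing. Let $S_0^j=S^j$ for $j<k$, and let $S_0^k$ be the orthogonal complement of $q$ in $S^k$. For $v\in X$ let
\[
T_v^j=\{v^{j-1}h:\ \nabla q(v)\cdot h=0\}\subseteq S_0^j .
\]
Euler's identity gives $\nabla q(v)\cdot v=0$, so $v^j\in T^j_v$.

\begin{lemma}
\label{lem:span}
Let $q$ be minimal.
\begin{enumerate}
\item[(a)] For $1\le j\le k$ there is a set $Z_j\subset X$ of at most $m_j$ points with $\sum_{v\in Z_j}T_v^j=S_0^j$.
\item[(b)] If a subspace $E\subseteq S_0^k$ satisfies $\pi(E)=S^k(Y)$, there is a set $Z\subset X$ of at most $kr_{k-1}$ points with $E+\sum_{v\in Z}T_v^k=S_0^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The space $T^j_v$ is spanned by the vectors $v^{j-1}(\partial_lq(v)e_{l'}-\partial_{l'}q(v)e_l)$, where the $e_l$ are the coordinate vectors. These depend polynomially on $v$. So each conclusion says that some minor of a polynomial matrix is nonzero. By Lemma~\ref{lem:dense} it suffices to prove the complexified statements with complex zeros of $q$ in place of points of $X$.

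Choose generic $z_1,\dots,z_{r_k}\in Y$. They have two properties.
\begin{enumerate}
\item[(i)] For $0\le a\le k$, a form of degree $a$ on $Y$ that vanishes together with its gradient at $z_1,\dots,z_{r_a}$ is zero. For $a=0$ this is clear. For $a\ge1$ it is Lemma~\ref{lem:fill} with $W=z^{a-1}Y$, $z\neq0$.
\item[(ii)] Each polynomial $q(\cdot,z_s)$ has $k$ distinct complex roots. Indeed, $q$ is square-free and has a constant leading coefficient in $t$, so its discriminant in $t$ is a nonzero polynomial.
\end{enumerate}
By (ii), over a neighborhood of $z_s$ the complex zero set of $q$ consists of $k$ disjoint analytic sheets $t=t_l(z)$.

(a) Over each $z_s$ select $\min\{k,\#\{0\le a\le j:r_a\ge s\}\}$ distinct zeros of $q$. This selects at most $\sum_{a\le j}r_a=m_j$ points. Let $p$ be a complex form of degree $j$ that annihilates $T_v^j$ at every selected point $v$. Then $p$ and its derivatives along the sheet through $v$ vanish at $v$. Write
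\[
p=\sum_{a=0}^jt^{j-a}p_a(z),\qquad p_a\text{ a form of degree }a.
\]
If $j=k$, subtract a multiple of $q$ to make $p_0=0$. We must show that now $p=0$.

Otherwise let $a$ be least with $p_a\ne0$. Then $p$ has degree $j-a\le k-1$ in $t$. For each $s\le r_a$ we selected at least $j-a+1$ points over $z_s$. On their sheets, the functions $z\mapsto p(t_l(z),z)$ vanish together with their gradients at $z_s$. The coefficients $p_a,\dots,p_j$ are obtained from $j-a+1$ of these functions by applying the inverse of a Vandermonde matrix in the $t_l(z)$. That inverse is analytic near $z_s$. So $p_a$ vanishes together with its gradient at $z_s$. By (i), $p_a=0$, a contradiction.

(b) Select all $k$ zeros over each of $z_1,\dots,z_{r_{k-1}}$. Let $p$ annihilate $E$ and the spaces $T_v^k$ of these points. Subtract a multiple of $q$ to make $p_0=0$. The argument in (a) gives $p_1=\dots=p_{k-1}=0$. Thus $p=p_k(z)$ factors through $\pi$. It annihilates $\pi(E)=S^k(Y)$, so it is zero.
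\end{proof}

For the inhomogeneous learner we assign each degree its own scale.

\begin{lemma}
\label{lem:stack}
Consider the inhomogeneous version. Suppose finite sets $Z_1,\dots,Z_k\subset X$ satisfy $\sum_{v\in Z_j}T_v^j=S_0^j$. Then there are $\rho_1,\dots,\rho_k>0$ such that the spaces $T_v$ with $v\in\bigcup_j\rho_jZ_j$ span $F_0$.
\end{lemma}

\begin{proof}
We choose $\rho_j$ inductively so that the tangent vectors at $\rho_1Z_1\cup\dots\cup\rho_jZ_j$, truncated to degrees at most $j$, span $S_0^1\oplus\dots\oplus S_0^j$. Let $v\in Z_j$ and $\nabla q(v)\cdot h=0$. As $\rho\to\infty$, the truncation of $\rho^{1-j}D\phi(\rho v)h$ tends to $(0,\dots,0,jv^{j-1}h)$. These limits span $S_0^j$, and the vectors chosen earlier span the quotient by $S_0^j$. Spanning is an open condition, so any large $\rho_j$ will do.
\end{proof}

\begin{prop}
\label{prop:order}
In both versions, $n_0\le28V/d$.
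\end{prop}

\begin{proof}
In the homogeneous version, use each point of $Z_k$ with both signs. This gives
\[
n_0\le2m_k\le\frac{2V}{d-1}+2(k+1)d .
\]
The ratio $V/(k+1)$ is nondecreasing in $k$ and is at least $d^2/6$ at $k=2$. So $n_0\le16V/d$.

In the inhomogeneous version, do the same with the points of Lemma~\ref{lem:stack}. This gives
\[
n_0\le2\sum_{j=1}^km_j\le\frac{2V}{d-1}+k(k+3)d .
\]
Now $V/((k+1)(k+2))$ is nondecreasing in $k$ and is at least $d^2/24$ at $k=2$. So $n_0\le28V/d$.
\end{proof}

\subsection{Null Designs of Asymptotically Optimal Size}
\label{sec:sharp}

Using each point twice wastes a factor of two. To avoid this we need points whose features cancel although their tangent spaces are nearly independent. We find such points first with free positions and free weights. We then move them onto $X$, and finally cancel the terms of lower degree. In this section $k\ge3$ is fixed. We may assume that $d$ is large, since Proposition~\ref{prop:order} covers bounded $d$.

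\begin{lemma}
\label{lem:free}
There are $R\le(1+O_k(d^{-1/5}))\dim S^k(Y)/(d-1)$ nonzero points $z_i\in Y$ and nonzero weights $c_i$, exactly half of them positive, such that
\[
\sum_ic_iz_i^k=0\qquad\text{and}\qquad\sum_iz_i^{k-1}Y=S^k(Y).
\]
\end{lemma}

\begin{proof}
Let $p=\lceil d^{1/5}\rceil$. Let $P\subset\R^{p-1}$ consist of the $p$ vertices of a simplex with centroid $0$, each with weight $\gamma=1$, and of $0$ with weight $\gamma=-p$. These weights annihilate affine functions. Consider the $(p+1)^2(k-2)$ points
\[
z=(1,a,a',l)\in\R^{2p}\subset Y,\qquad a,a'\in P,\quad l\in\{0,\dots,k-3\},
\]
with weights $c_z=\gamma(a)\gamma(a')(-1)^l\binom{k-3}{l}$. A monomial in $(a,a',l)$ has weighted sum zero unless its degrees in $a$, $a'$ and $l$ are at least $2$, $2$ and $k-3$. These add up to $k+1$. Hence $\sum_zc_zz^k=0$.

Products of an affine function of $a$, an affine function of $a'$ and a polynomial of degree at most $k-3$ in $l$ have degree at most $k-1$. On our point set they span a space of dimension $p^2(k-2)$. So the tensors $z^{k-1}$ span a space of at least this dimension. Multiplying by the coordinate vectors outside $\R^{2p}$, we find that $\sum_zz^{k-1}Y$ contains a subspace of dimension
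\[
\omega=p^2(k-2)(d-1-2p).
\]

Let $N=\dim S^k(Y)$. By Lemma~\ref{lem:fill}, an even number $s\le N/\omega+\omega+1$ of invertible linear images of our point set satisfy the spanning condition. Each image has weighted sum zero. Negating the weights on half of the images balances the signs. The number of points is
\[
(p+1)^2(k-2)s\le\Big(1+\frac1p\Big)^2\frac{N}{d-1-2p}+O_k(p^4d).
\]
The bound follows because $N\ge(d-1)^3/6$.
\end{proof}

Lifting these points to $X$ destroys the cancellation. However, if we first shrink them into a patch of diameter $\eta$, the error is of order $\eta^{k+1}$, while moving the points can correct errors of order $\eta^k$. The next proof uses this gap.

\begin{prop}
\label{prop:sharphom}
In the homogeneous version, $n_0\le(1+O_k(d^{-1/5}))V/d$.
\end{prop}

\begin{proof}
Since $q$ does not divide $\partial_tq$, Lemma~\ref{lem:dense} gives a point $(t_0,o)\in X$ with $\partial_tq\ne0$. Here $o\ne0$, by the choice of coordinates. Near this point $X$ is a smooth graph $t=h(z)$. Put $\psi(z)=(h(z),z)^k\in S_0^k$. Let $Y_0$ be the orthogonal complement of $o$ in $Y$, and let $M=\bigoplus_{a=0}^kS^a(Y_0)$. Define a linear map $B:M\to S_0^k$ by
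\[
B\nu=\sum_{a=0}^k\frac1{a!}D^a\psi(o)[\nu_a].
\]
Since $\pi\psi(z)=z^k$, we have $\pi B\nu=\sum_a\binom ka o^{k-a}\nu_a$. Thus $\pi B$ is an isomorphism from $M$ onto $S^k(Y)$. Lemma~\ref{lem:span}(b) gives $Z\subset X$ with $|Z|\le kr_{k-1}=O_k(d^{k-2})$ and
\begin{equation}
\label{eq:complement}
B(M)+\sum_{v\in Z}T_v^k=S_0^k .
\end{equation}

Take the points of Lemma~\ref{lem:free}. After applying an invertible linear map, none of them lies in $Y_0$. After rescaling points and weights, they have the form $o+\zeta_i$ with $\zeta_i\in Y_0$. Define the moment map
\[
\Gamma(c,\zeta)=\Big(\sum_ic_i\zeta_i^a\Big)_{0\le a\le k}\in M,\qquad\text{so that}\qquad\pi B\,\Gamma(c,\zeta)=\sum_ic_i(o+\zeta_i)^k .
\]
By Lemma~\ref{lem:free}, $\Gamma$ vanishes at our configuration and its differential is onto there. So $\Gamma$ has a smooth right inverse near $0$ that sends $0$ to our configuration.

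For $(\nu,\eta)\in M\times\R$ near $(0,0)$, let $(c,\zeta)$ be the value of this right inverse at $(\eta^{k-a}\nu_a)_{a}$. Taylor's formula for $\psi$ gives, for $\eta\ne0$,
\begin{equation}
\label{eq:taylor}
\eta^{-k}\sum_ic_i\psi(o+\eta\zeta_i)=B\nu+\eta H(\nu,\eta),
\end{equation}
where $H$ is smooth near $(0,0)$ and has values in $S_0^k$. For each $v\in Z$ introduce a variable point $v'\in X$, and consider
\[
G\big(\nu,(v'),\eta\big)=B\nu+\eta H(\nu,\eta)+\sum_{v\in Z}\big(v'^k-v^k\big)\in S_0^k .
\]
This map vanishes at $\nu=0$, $v'=v$, $\eta=0$. By~\eqref{eq:complement}, its differential in $(\nu,(v'))$ is onto there. Hence for some small $\eta>0$ it has a nearby zero at which that differential is onto.

By~\eqref{eq:taylor}, this zero is a linear relation among the $k$th powers of $R+2|Z|$ points of $X$. The weights $c_i$ have kept their signs. The image of the differential lies in the sum of the spaces $T^k$ at these points, so that sum is $S_0^k$. We rescale each point by a positive factor to make its weight $\pm1$. For even $k$ no step has changed a sign, so the signs are balanced. For odd $k$ we balance them by replacing some points with their negatives. We obtain a null design of size $R+O_k(d^{k-2})$, and $V/d$ has order $d^{k-1}$.
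\end{proof}

\begin{prop}
\label{prop:sharpinh}
In the inhomogeneous version, $n_0\le(1+O_k(d^{-1/5}))V/d$.
\end{prop}

\begin{proof}
Take $Z_1,\dots,Z_{k-1}$ from Lemma~\ref{lem:span}(a), and let $Z_k$ be the null design of Proposition~\ref{prop:sharphom}. Apply Lemma~\ref{lem:stack}. Keep the signs on $\rho_kZ_k$, and use each of the other points with both signs. The signs are balanced and the tangent spaces span $F_0$. The signed sum of the features vanishes in degree $k$. It remains to cancel its components of degree $j<k$ by adding points of $X$. We do this in two steps.

First, every element of $S^j$ is a sum of at most $2m_j$ terms $\pm u^j$ with $u\in X$. To see this, consider $\sum_{v\in Z_j}(v'^j-v''^j)$ as a function of points $v',v''\in X$. It vanishes at $v'=v''=v$, and its differential is onto there. So its image contains a neighborhood of $0$. The image is a cone, so it is all of $S^j$.

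Second, each term $\pm u^j$, viewed as an element of $F$, equals $\sum_{l=1}^k\big(\phi(\sigma_lu)-\phi(\sigma_l'u)\big)$ for some positive numbers $\sigma_l,\sigma'_l$. To see this, consider the map
\[
(\sigma,\sigma')\mapsto\Big(\sum_{l=1}^k(\sigma_l^a-\sigma_l'^a)\Big)_{1\le a\le k}.
\]
It vanishes at $\sigma=\sigma'=(1,\dots,k)$, and its differential is onto there by the Vandermonde determinant. Its image is invariant under multiplying the $a$th coordinate by $\rho^a$ for all $a$, where $\rho>0$. So the image is $\R^k$, and in particular it contains both signs of the $j$th coordinate vector.

These steps add at most $4k\sum_{j<k}m_j=O_k(d^{k-2})$ points, with balanced signs.
\end{proof}

Propositions~\ref{prop:order}--\ref{prop:sharpinh} prove~\eqref{eq:n0}.

\subsection{The Teaching Dimension of Two Homogeneous Kernel Learners}
\label{sec:hom}

Theorem~\ref{thm:level} lets us split the sum in~\eqref{eq:total} evenly among the items.

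\begin{prop}
\label{prop:hom}
Let $w^*$ be minimal and $n\ge\max\{L,n_0\}$. For the homogeneous SVM and for homogeneous logistic regression, $w^*$ has a teaching set of $n$ items that all have the same positive margin.
\end{prop}

\begin{proof}
Apply~\eqref{eq:load} with $s=\lambda\|w^*\|_A^2/n\in(0,\tau]$ to obtain $\mu,\alpha>0$. Choose $\lceil n/2\rceil$ positive and $\lfloor n/2\rfloor$ negative labels. Put $u_i=y_i\mu$ and $\xi=\lambda Aw^*/\alpha$. Then $\ip{w^*}{\xi}=n\mu=\sum_iy_iu_i$. Theorem~\ref{thm:level} gives items of margin $\mu$ with $\sum_i\alpha y_i\phi(x_i)=\lambda Aw^*$. So~\eqref{eq:kkt} holds. The solution is unique because the objective is strictly convex.
\end{proof}

\begin{cor}
\label{cor:hom}
For both homogeneous learners and every minimal $w^*$, we have $L\le TD(w^*,0)\le\max\{L,n_0\}$.
\end{cor}

\begin{proof}
Combine Theorem~\ref{thm:LB2} and Proposition~\ref{prop:hom}.
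\end{proof}

Minimality cannot be dropped, however large $\lambda$ is. Let $k\ge3$, $A=I$ and $w^*(x)=x_1^2x_2^{k-2}$, and suppose $\lambda\|w^*\|^2/\tau$ is an integer. If $L$ items sufficed, then~\eqref{eq:total} would force $\alpha_i>0$ and $\mu_i>0$ for all $i$. This gives $y_ix_{i2}^k>0$. The inner product of~\eqref{eq:kkt} with $e_2^k$ then reads $0=\sum_i\alpha_iy_ix_{i2}^k>0$, a contradiction.

\subsection{The Teaching Dimension of Two Inhomogeneous Kernel Learners}
\label{sec:inh}

The bias adds one equation, and its uniqueness needs a separate check.

\begin{prop}
\label{prop:inh}
Let $w^*$ have a minimal leading form, let $b^*\in\R$, and let $n\ge\max\{L,n_0\}$ be even. For the inhomogeneous SVM and for inhomogeneous logistic regression, $(w^*,b^*)$ has a teaching set of $n$ items that all have the same positive margin.
\end{prop}

\begin{proof}
Choose $\mu$, $\alpha$ and $\xi$ as in Proposition~\ref{prop:hom}. Take $n/2$ labels of each sign, and put $u_i=y_i\mu-b^*$. Since $\sum_iy_i=0$, we again have $\sum_iy_iu_i=n\mu=\ip{w^*}{\xi}$. Theorem~\ref{thm:level} gives items of margin $\mu$ for which both equations in~\eqref{eq:kkt} hold with $\alpha_i=\alpha$.

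Every solution has $w=w^*$. For logistic regression the objective is strictly convex in $b$. For the SVM we have $\mu=1$, so the total loss at $(w^*,b)$ is $\frac n2|b-b^*|$. In both cases $b=b^*$ is forced.
\end{proof}

\begin{cor}
\label{cor:inh}
If $w^*$ has a minimal leading form, then $L\le TD(w^*,b^*)\le\max\{L,n_0\}$ for the inhomogeneous SVM, and $L-1\le TD(w^*,b^*)\le\max\{L,n_0\}$ for inhomogeneous logistic regression.
\end{cor}

\begin{proof}
Both $L$ and $n_0$ are even, so Proposition~\ref{prop:inh} gives the upper bound. Theorem~\ref{thm:LB2} gives the lower bounds.
\end{proof}

Corollaries~\ref{cor:hom} and~\ref{cor:inh}, together with~\eqref{eq:n0} and Theorem~\ref{thm:LB1}, prove Theorem~\ref{thm:main}.

\section{Teaching a Polynomial Decision Boundary}
\label{sec:boundary}

Following~\cite{LZ}, we say that a training set teaches the \emph{decision boundary} of $(w^*,b^*)$ if it teaches $(\sigma w^*,\sigma b^*)$ for some $\sigma>0$. This goal removes the cost of regularization, but not the cost of the degrees of freedom.

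\begin{cor}
\label{cor:boundary}
For each of the four learners and every $\lambda$, the decision boundary of a target with a minimal leading form can be taught with $n_0$ correctly labeled items. For almost every target, at least $V/(d+1)$ items are needed, even if wrong labels are allowed.
\end{cor}

\begin{proof}
For small $\sigma$ the scaled target has $L\le2\le n_0$, and Theorem~\ref{thm:main} applies. The lower bound holds because the exceptional set in Theorem~\ref{thm:LB1} is a cone.
\end{proof}

In the inhomogeneous version, our assumption on the leading form excludes bounded boundaries such as ellipsoids. For the hard-margin SVM this restriction can be removed. That learner minimizes $\frac12\|w\|_A^2$ subject to $y_i(w(x_i)+b)\ge1$ for all $i$. The next result is the counterpart in degree $k$ of the fact that every hyperplane bisects some pair of points.

\begin{prop}
\label{prop:hard}
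Let $f=w^*+b^*$ have degree $k$, and suppose its homogenization $\theta(x_0,x)=x_0^kf(x/x_0)$ is minimal. Then the inhomogeneous hard-margin SVM can be taught the decision boundary of $f$ with a number of items that satisfies both bounds in~\eqref{eq:n0}. Almost every such $f$ needs at least $V/(d+1)$ items.
\end{prop}

\begin{proof}
Take a homogeneous null design $(v_i,\eps_i)$ for $\theta$ in $d+1$ variables. Its size satisfies~\eqref{eq:n0}, because $\dim S^k(\R^{d+1})=V$. Since $x_0$ does not divide $\theta$, Lemma~\ref{lem:dense} remains true for the open subcone $X\cap\{x_0\ne0\}$. The constructions of Section~\ref{sec:main} apply verbatim to this subcone, so we may assume $v_{i0}\ne0$. Replacing $(v_i,\eps_i)$ by $(-v_i,(-1)^k\eps_i)$ where necessary, we may assume $v_{i0}>0$.

Identify forms of degree $k$ on $\R^{d+1}$ with pairs $(w,b)$ by setting $x_0=1$. Let $\xi\in S^k(\R^{d+1})$ represent the functional $(w,b)\mapsto\ip{w}{Aw^*}$. Then $\ip{\theta}{\xi}=\|w^*\|_A^2>0$. For $z_i$ near $v_i$ write $\beta_i=z_{i0}^k>0$, and consider the equations
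\[
\eps_i\theta(z_i)=\eta\ip{\theta}{\xi}\frac{\beta_i}{\sum_l\beta_l}\quad\text{for all }i,\qquad
\Pi\Big(\sum_i\eps_iz_i^k-\eta\xi\Big)=0,
\]
where $\Pi$ projects onto the orthogonal complement of $\theta$. At $\eta=0$ this is the system in the proof of Theorem~\ref{thm:level}. So it has a solution for some $\eta>0$. Summing the first equations shows that $\sum_i\eps_iz_i^k-\eta\xi$ is orthogonal to $\theta$. Hence it is zero.

Write $z_i=z_{i0}(1,x_i)$ and put $y_i=\eps_i$. All items have the same margin $\mu=\eta\ip\theta\xi/\sum_l\beta_l>0$ under $f$, and
\[
\sum_i\beta_iy_i\phi(x_i)=\eta Aw^*,\qquad\sum_i\beta_iy_i=0 .
\]
These are the KKT conditions for $f/\mu$, with multipliers $\beta_i/(\eta\mu)$. The optimal $w$ is unique by strict convexity. Both labels occur and all constraints are active, so the bias is unique too. The lower bound follows from the proof of Theorem~\ref{thm:LB1}, which applies to these KKT conditions as well.
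\end{proof}

Since $\xi$ is arbitrary in Theorem~\ref{thm:level}, the teacher can also override data that the learner already has.

\begin{cor}
\label{cor:poison}
Consider either homogeneous learner, a minimal $w^*$, and any finite training set $D_0$. Let $\mu_j$ be the margins of the items of $D_0$ under $w^*$, let $\alpha_j=\max(-\partial\ell(\mu_j))$, and put $\Lambda=\lambda\|w^*\|_A^2-\sum_j\alpha_j\mu_j$. The least number of items whose addition to $D_0$ teaches $w^*$ lies between $\lceil\Lambda/\tau\rceil$ and $\max\{\lceil\Lambda/\tau\rceil,n_0\}$. The decision boundary of $w^*$ can be taught by adding $n_0$ items, whatever the size of $D_0$.
\end{cor}

\begin{proof}
Our choice of $\alpha_j$ maximizes $\alpha_j\mu_j$, since a choice exists only when $\mu_j=1$. So~\eqref{eq:total} gives the lower bound. For the upper bound, let $n=\max\{\lceil\Lambda/\tau\rceil,n_0\}$. Repeat the proof of Proposition~\ref{prop:hom} with $s=\Lambda/n\le\tau$ and
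\[
\xi=\frac1\alpha\Big(\lambda Aw^*-\sum_j\alpha_jy_j\phi(x_j)\Big).
\]
The margin $\mu$ given by~\eqref{eq:load} need not be positive now, and the argument does not require it. Finally, the value of $\Lambda$ for $\sigma w^*$ tends to $0$ as $\sigma\to0$.
\end{proof}

\section{Related Work}
\label{sec:related}

Teaching dimension was introduced for version-space learners by Goldman and Kearns~\cite{GK} and by Shinohara and Miyano~\cite{SM}. The model used here is due to Liu and Zhu~\cite{LZ}. So are the approach through KKT conditions, the constant $\tau$, and the formulas for $L$. They name kernel learners and the relation to VC dimension as open directions.

The closest later work is that of Kumar, Zhang, Singla and Chen~\cite{KZSC} and of Qian, Liu, Su, Zhou and Yu~\cite{Qian}. The first paper obtains a teaching dimension of $\Theta(d^k)$, which is the order of $V$, for the polynomial kernel perceptron. The second studies regularized kernel learners and shows that regularization can strictly reduce the teaching dimension for polynomial kernels. Both also treat approximate teaching with the Gaussian kernel. To our knowledge, neither the exact formula above the threshold nor the asymptotic value $d^{k-1}/k!$ below it was known for kernel SVMs or kernel logistic regression.

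For homogeneous kernel ridge regression, real labels make the weights in the KKT equation free. The teaching dimension is then the real Waring rank of $Aw^*$, that is, the least number of $k$th powers that span it. The generic complex rank is given by the Alexander--Hirschowitz theorem~\cite{AH}. Blekherman and Teitler~\cite{BT} bound the maximal rank by twice the generic rank, and our use of each point with two signs is a form of their argument. Buczy\'nski and Micha{\l}ek~\cite{BM} recently showed that maximal and generic rank agree asymptotically for $n\times n\times n$ tensors. Lemma~\ref{lem:free} belongs to this line of work, and we use it only as a tool.

Rank bounds do not give Theorem~\ref{thm:main}, because they control neither the weights nor the margins. Our nodes must lie on prescribed hypersurfaces, which need have no symmetry, and must carry equal weights in all degrees at once. Theorem~\ref{thm:level}, Lemma~\ref{lem:span}, and Propositions~\ref{prop:sharphom} and~\ref{prop:sharpinh} deal with these constraints. Proving a spanning statement by moving points into special position is a standard technique in polynomial interpolation~\cite{AH}. Seymour and Zaslavsky~\cite{SZ} proved that equal-weight formulas exist in great generality once the number of nodes is large enough, but did not determine that number.

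Teaching is also the mathematical form of a training set attack~\cite{MZ}. Lu, Kamath and Yu~\cite{LKY} derive a threshold on the fraction of poisoned data needed to reach a target parameter. The lower bound in Corollary~\ref{cor:poison} is of the same kind. The upper bound shows that for polynomial kernels it is attained to the item once it exceeds $n_0$.

\section{Conclusion}

Two quantities govern the teaching dimension of a polynomial kernel classifier: the regularization bound of the linear theory, and the VC dimension divided by the input dimension. Above the threshold $n_0$ the first gives the answer, and below it the second does for almost every minimal target. Insisting on correct labels changes neither statement.

Several questions remain. Below the threshold our answer is asymptotic, and inhomogeneous logistic regression retains a gap of one item. For the inhomogeneous learners~\eqref{eq:learner} we have not treated targets with a bounded decision region. Our inputs may have very large norm, and we give no bound on the precision with which they must be specified. It would be useful to know how the teaching dimension grows when inputs are confined to a ball, since this would measure the protection that input clipping offers against poisoning.

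\begin{thebibliography}{99}

\bibitem{Ad}
B.~{\AA}dlandsvik.
\newblock Joins and higher secant varieties.
\newblock {\em Mathematica Scandinavica}, 61:213--222, 1987.

\bibitem{AH}
J.~Alexander and A.~Hirschowitz.
\newblock Polynomial interpolation in several variables.
\newblock {\em Journal of Algebraic Geometry}, 4(2):201--222, 1995.

\bibitem{BC}
A.~T. Blomenhofer and A.~Casarotti.
\newblock Nondefectivity of invariant secant varieties.
\newblock arXiv:2312.12335, 2023.

\bibitem{BT}
G.~Blekherman and Z.~Teitler.
\newblock On maximum, typical and generic ranks.
\newblock {\em Mathematische Annalen}, 362:1021--1031, 2015.

\bibitem{BCR}
J.~Bochnak, M.~Coste, and M.-F. Roy.
\newblock {\em Real Algebraic Geometry}.
\newblock Springer, 1998.

\bibitem{BM}
J.~Buczy\'nski and M.~Micha{\l}ek.
\newblock The asymptotics of maximal rank of three-way tensors.
\newblock arXiv:2611.34052, 2026.

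\bibitem{GK}
S.~Goldman and M.~Kearns.
\newblock On the complexity of teaching.
\newblock {\em Journal of Computer and System Sciences}, 50(1):20--31, 1995.

\bibitem{KZSC}
A.~Kumar, H.~Zhang, A.~Singla, and Y.~Chen.
\newblock The teaching dimension of kernel perceptron.
\newblock {\em AISTATS}, 2021. arXiv:2010.14043.

\bibitem{LZ}
J.~Liu and X.~Zhu.
\newblock The teaching dimension of linear learners.
\newblock {\em Journal of Machine Learning Research}, 17:1--25, 2016. Theorem numbers refer to arXiv:1512.02181.

\bibitem{LKY}
Y.~Lu, G.~Kamath, and Y.~Yu.
\newblock Exploring the limits of model-targeted indiscriminate data poisoning attacks.
\newblock {\em ICML}, 2023.

\bibitem{MZ}
S.~Mei and X.~Zhu.
\newblock Using machine teaching to identify optimal training-set attacks on machine learners.
\newblock {\em AAAI}, 2015.

\bibitem{Ne}
G.~Nenashev.
\newblock A note on Fr\"oberg's conjecture for forms of equal degrees.
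\newblock {\em Comptes Rendus Math\'ematique}, 355(3):272--276, 2017.

\bibitem{Qian}
H.~Qian, X.-H. Liu, C.-X. Su, A.~Zhou, and Y.~Yu.
\newblock The teaching dimension of regularized kernel learners.
\newblock {\em ICML}, PMLR 162:17984--18002, 2022.

\bibitem{SZ}
P.~D. Seymour and T.~Zaslavsky.
\newblock Averaging sets: a generalization of mean values and spherical designs.
\newblock {\em Advances in Mathematics}, 52(3):213--240, 1984.

\bibitem{SM}
A.~Shinohara and S.~Miyano.
\newblock Teachability in computational learning.
\newblock {\em New Generation Computing}, 8(4):337--348, 1991.

\end{thebibliography}

\end{document}
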